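\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[Moderate deviations of modularity]{Cram\'er's moderate deviations of modularity beyond the normal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the upper tail of the modularity of a freely labeled network with that of the Gaussian quadratic polynomial having the same coefficients. Under a one-sided spectral condition, the logarithm of the ratio of the two tails at level $1-\Phi(x)$ is $O((1+x)^4\tau_n+\tau_n^{1/8})$ for $x$ up to a small multiple of $\tau_n^{-1/3}$. The parameter $\tau_n$, assumed small, measures the influence of one vertex. It is $O(\sqrt{(K+k^*)/m})$ for $K$ equally likely colors, $m$ edges and maximal degree $k^*\le\sqrt m$. Asymptotic normality is not required, and the constants do not depend on the number of colors or on their probabilities. The resulting zone $x=o(\tau_n^{-1/4})$ of tail equivalence cannot be enlarged in general. As a corollary, the normal approximation of Miao and Yin holds, under their assumptions, with the square of their error parameter and without logarithms.
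\end{abstract}
\keywords{Modularity; Cram\'er's moderate deviations; Network; Gaussian quadratic form.}
\subjclass[2020]{05C82, 60F10, 60F05}
\maketitle

\section{Introduction}

Many networks split into groups of vertices which are joined more often to each other than to the rest. The usual score for such a splitting is the modularity of Newman \cite{N}. To decide whether an observed score is significant, Li and Qi \cite{LQ} proposed comparing it with the score of a random coloring of the same network. When the resulting $p$-value is small, an approximation to it is useful only if its relative error is under control.

The model is the following. Take a simple graph with $n$ vertices, $m\ge1$ edges, adjacency matrix $(A_{ij})$ and degrees $k_1,\dots,k_n$, and let $k^*=\max_ik_i$. If vertex $i$ has color $c_i\in\{1,\dots,K\}$, the modularity is
\[
Q_n=\frac1{2m}\sum_{i,j}B_{ij}\one\{c_i=c_j\},\qquad B_{ij}=A_{ij}-\frac{k_ik_j}{2m}.
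\]
Under \emph{free labeling}, the colors are independent with a common law $p=(p_1,\dots,p_K)$. Both $K$ and $p$ may depend on $n$. With $p_{(l)}=\sum_ap_a^l$ and $\nu=p_{(2)}+p_{(2)}^2-2p_{(3)}$, the mean and variance of $Q_n$ are
\begin{equation}\label{var}
\mu_n=\frac{1-p_{(2)}}{2m}\sum_iB_{ii},\qquad
\sigma_n^2=\frac{\nu}{2m^2}\sum_{i\ne j}B_{ij}^2+\frac{p_{(3)}-p_{(2)}^2}{m^2}\sum_iB_{ii}^2 .
\end{equation}
We assume $\sigma_n>0$ and write $W_n=(Q_n-\mu_n)/\sigma_n$.

Li and Qi \cite{LQ} gave conditions for the asymptotic normality of $W_n$, and Miao and Yin \cite{MY1} obtained a Berry--Esseen bound. In \cite{MY2}, which is our starting point, Miao and Yin introduced
\[
\delta_n=\sqrt{\frac\nu m},\qquad \varepsilon_n=\frac{2k^*}{\sqrt{m\nu}},\qquad \eta_n^2=\frac{64ek^*}{\nu\sqrt m}\ge\varepsilon_n .
\]
Their main theorem states that if $\varepsilon_n\to0$, $\varepsilon_n\le1/(8e)$ and $\eta_n\le1/2$, then for $0\le x=o(\eta_n^{-1})$,
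\begin{equation}\label{MY}
\left|\ln\frac{\pp(Q_n-\mu_n>x\delta_n)}{1-\Phi(x)}\right|
\le M\Big(x^3\eta_n+x^2\eta_n^2|\ln\eta_n|+(1+x)\eta_n|\ln\eta_n|\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function. They give the same bound with $\sigma_n$ in place of $\delta_n$. The right side tends to zero only for $x=o(\eta_n^{-1/3})$. For a $d$-regular network and fixed $p$ this means $x=o((n/d)^{1/12})$.

Estimates of this kind go back to Cram\'er \cite{C}; see Petrov \cite{P} and Saulis and Statulevi\v cius \cite{SS}. Liu and Zhang \cite{LZ} and Cai, Zhang and Zhang \cite{CZZ} proved them under local dependence, and Liu, Shao and Xu \cite{LSX} for double index permutation statistics. The closest result for our purpose is Theorem 3.4 of Fang and Koike \cite{FK}. For a standardized quadratic form in bounded independent variables, with zero diagonal and operator norm $\rho$, it gives the relative error $O((1+x)(|\ln\rho|+x^2)\rho)$ for $x\le\rho^{-1/3}$. This covers modularity with two equally likely colors. All of these results use the normal law, which can already fail on a $d$-regular network at $x\asymp(n/d)^{1/6}$ (Remark \ref{r3}).

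A more accurate reference law is obtained by replacing the underlying variables with Gaussian ones. Limit theorems and absolute error bounds for this replacement are due to Rotar' \cite{R}, G\"otze and Tikhomirov \cite{GT} and Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. For monochromatic edge counts, Bhattacharya, Diaconis and Mukherjee \cite{BDM} found normal and weighted chi-square limits, and Athreya et al.\ \cite{A} characterized normality for two colors with fixed probabilities. Fang, Liu and Shao \cite{FLS} bounded the relative error for a positive definite form of a sum of i.i.d.\ vectors, with constants depending on the dimension. Their result does not cover modularity, which is an indefinite form of growing rank.

The purpose of this paper is to bound the relative error of the Gaussian replacement for modularity, under a one-sided spectral condition. For fixed $p$ and $k^*\le\sqrt m$, the error is governed by $\sqrt{k^*/m}$, whereas \eqref{MY} is governed by $(k^*/\sqrt m)^{1/2}$. For example, fix $p$ and take $d$-regular networks, $d\le n/2$, that have a partition with modularity at least a fixed $Q_0>0$. Then the two tails are equivalent for $x=o(n^{1/8})$, whatever $d$ is. We also show that our general zone is sharp, and we deduce a stronger form of \eqref{MY}.

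The proof interpolates between the colors and Gaussian vectors. Its path almost preserves third moments while it creates a Gaussian component. Matching third moments in the presence of such a component is an idea used by Zhilova \cite{Z}, and Gao and Zhang \cite{GZ} implement it with Bernoulli thinning, as we do. We also use decoupling by a random bipartition (see \cite{DG}) and the concentration inequality approach from Stein's method (see \cite{CGS}).

Section 2 states the results, Section 3 collects the lemmas, and Section 4 contains the proofs. The letters $M$ and $c$ denote positive constants whose values may change, and $a\asymp b$ means $cb\le a\le Mb$.

\section{Main results}

Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\rr^K$ and $X_i=\mathbf e_{c_i}-p$. These vectors are centered, with covariance $\Sigma=\operatorname{diag}(p)-pp^{\top}$, and $\tr\Sigma^2=\nu$. Put $b_{ij}=B_{ij}/(m\sigma_n)$. The rows of $B$ sum to zero, so $2mQ_n=\sum_{i,j}B_{ij}\ip{X_i}{X_j}$. Since $|X_i|^2=1-p_{(2)}-2\ip p{X_i}$, we get, as in \cite{MY2},
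\begin{equation}\label{F}
W_n=F(X),\qquad F(z)=\sum_{i<j}b_{ij}\ip{z_i}{z_j}-\sum_ib_{ii}\ip p{z_i}.
\end{equation}
Let $Y_1,\dots,Y_n$ be independent $N(0,\Sigma)$ vectors. Define $W_n^*$ and its quantile $y_n(x)$ by
\[
W_n^*=F(Y),\qquad \pp\big(W_n^*>y_n(x)\big)=1-\Phi(x).
\]
Thus $W_n^*$ is a generalized chi-square variable with mean $0$ and variance $1$.

Let $\theta=\|\Sigma\|$ be the operator norm of $\Sigma$. Let $b^\circ$ and $B^\circ$ be the matrices $(b_{ij})$ and $(B_{ij})$ with their diagonals set to zero. We shall use the following quantities:
\begin{gather}
\tau_n=\sqrt\theta\Big(\max_i\sum_{j\ne i}b_{ij}^2+\sum_ib_{ii}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|,\\
\rho_n=\theta\|b^\circ\|,\qquad \rho_n^+=\theta\lambda_{\max}(b^\circ),\qquad \omega_n=\tau_n+\|b^\circ\|,\\
\Delta_n(x)=(1+x)^3\tau_n\big(1+\min\{\rho_n^2x^3,\rho_n^{-1}\}\big)\le(1+x)^4\tau_n.\label{Delta}
\end{gather}

\begin{thm}\label{t1}
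For every $\kappa\ge1$ there are $\alpha,M>0$, depending only on $\kappa$, with the following property. Assume that
\begin{equation}\label{range}
\tau_n\le\alpha,\qquad 0\le x\le\alpha\max\{\tau_n^{-1/3},\omega_n^{-1/2}\},
\end{equation}
and that
\begin{equation}\label{spec}
\rho_n\le\kappa\rho_n^+\qquad\text{or}\qquad(1+x)\rho_n\le\alpha.
\end{equation}
Then
\begin{equation}\label{main}
\left|\ln\frac{\pp(W_n>y_n(x))}{1-\Phi(x)}\right|\le M\big(\Delta_n(x)+\tau_n^{1/8}\big).
\end{equation}
The term $\tau_n^{1/8}$ can be omitted if
\begin{equation}\label{R}
1+x^2\ge|\ln\tau_n|\qquad\text{or}\qquad\rho_n\le|\ln\tau_n|^{-2}.
\end{equation}
The same statements hold for $-W_n$ and $-W_n^*$, with $\rho_n^+$ replaced by $\theta\lambda_{\max}(-b^\circ)$.
\end{thm}

\begin{rem}\label{r1}
Suppose $k^*\le\sqrt m$. Then $|B_{ij}|\le1$ for all $i,j$, and $B_{ij}\ge1/2$ on edges, so $m^2\sigma_n^2\ge m\nu/4$. Also $\sum_j|B_{ij}|\le2k^*$ and $\sum_i|B_{ii}|\le k^*$. Hence
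\[
\tau_n\le M\frac{1+\sqrt{\theta k^*}}{\sqrt{m\nu}},\qquad \rho_n\le M\theta\varepsilon_n,\qquad\omega_n\le M\varepsilon_n,
\]
with $M$ absolute. For $K$ equally likely colors, $\theta=1/K$ and $\nu=(K-1)/K^2$, which gives $\tau_n\le M\sqrt{(K+k^*)/m}$.
\end{rem}

\begin{rem}\label{r2}
If some partition has modularity at least $Q_0>0$, then $2mQ_0\le n\lambda_{\max}(B)\le n\lambda_{\max}(B^\circ)$. Since $\|B^\circ\|\le2k^*$, condition \eqref{spec} holds with $\kappa=nk^*/(mQ_0)$. For a regular network this is $2/Q_0$.

The condition cannot simply be deleted. Take the complete bipartite graph with equal sides and $p=(1/2,1/2)$, so that $\tau_n\asymp n^{-1/2}$. Then $W_n$ is distributed as a positive multiple of $\sum_i\zeta_i^2-(\sum_i\zeta_i)^2$, with independent random signs $\zeta_i$. This expression never exceeds $n$. For standard normal $\zeta_i$ it does so with a probability that tends to zero but is at least $cn^{-1/4}$. So the left side of \eqref{main} is infinite for some $x\le M\sqrt{\ln n}$.
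\end{rem}

\begin{cor}\label{c1}
Assume that $\tau_n\to0$ and $\rho_n=O(\rho_n^+)$. Then
\[
\frac{\pp(W_n>y_n(x))}{1-\Phi(x)}=1+o(1)
\]
uniformly for $0\le x=o(\tau_n^{-1/4})$. If moreover $\rho_n=O(\tau_n^{1/2})$ or $\inf_n\rho_n>0$, this holds uniformly for $0\le x=o(\tau_n^{-1/3})$.
\end{cor}

The next corollary returns to the normal law. Since $\varepsilon_n\le\eta_n^2$, it covers the whole range of \eqref{MY} for large $n$, and replaces the bound there by $M(1+x^3)\eta_n^2$.

\begin{cor}\label{c2}
There are absolute constants $c,M>0$ such that, if $\varepsilon_n\le c$ and $0\le x\le c\varepsilon_n^{-1/2}$, then
\[
\left|\ln\frac{\pp(W_n>x)}{1-\Phi(x)}\right|\le M(1+x^3)(\rho_n+\tau_n)\le M(1+x^3)\varepsilon_n.
\]
The last bound also holds for $(Q_n-\mu_n)/\delta_n$. Both statements hold for lower tails as well.
\end{cor}

\begin{rem}\label{r3}
Fix $p$, and consider $d$-regular networks with $d\le n/2$ that have a partition of modularity at least a fixed $Q_0>0$. Then $\tau_n\asymp n^{-1/2}$ and $\rho_n\asymp\sqrt{d/n}$. Corollary \ref{c1} gives the zone $o(n^{1/8})$ for all $d$, and $o(n^{1/6})$ if $d=O(\sqrt n)$ or $d\asymp n$.

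No sharpening of the normal approximation can match this. For disjoint cliques with $d\to\infty$ and $d=o(n)$, we have $\tr(B^\circ)^3\sim nd^2$, hence $\ee(W_n^*)^3\asymp\rho_n$. Theorem \ref{t1} and \eqref{SS} below then show that $\pp(W_n>x)/(1-\Phi(x))$ stays away from $1$ at $x=(n/d)^{1/6}$.
\end{rem}

Finally, the power $4$ in \eqref{Delta} cannot be lowered to Cram\'er's power $3$, or to any other number less than $4$, if \eqref{main} is to hold for all networks satisfying \eqref{spec}.

\begin{thm}\label{t2}
Fix $K=2$ and $p_1\in(0,1)\setminus\{1/2\}$, and put $\gamma=(p_2-p_1)/\sqrt{p_1p_2}$. There is a sequence of networks with $k^*\le\sqrt m$, $\rho_n=\rho_n^+$ and $\tau_n\asymp\sqrt{k^*/m}\to0$, and there are $x_n\asymp\tau_n^{-1/4}$, such that
\[
\frac{\pp(W_n>y_n(x_n))}{1-\Phi(x_n)}\longrightarrow\cosh\frac{\sqrt2\,\gamma}3>1 .
\]
\end{thm}

This is a worst-case statement. We do not claim that $\Delta_n(x)$ is the true order of the error for each network, or that the exponent $1/8$ in \eqref{main} is optimal.

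\section{Some preliminary lemmas}

In this section and in the proof of Theorem \ref{t1}, the assumptions of that theorem are in force and the index $n$ is dropped. Constants depend only on $\kappa$. The number $\alpha$ is chosen last, as small as needed. For use in Corollary \ref{c2} we also allow $-1\le x<0$, reading $|x|$ for $x$ in \eqref{Delta}--\eqref{spec}. Write $y=y_n(x)$, $P=1-\Phi(x)$, $\Delta=\Delta_n(x)$, $\Psi(w)=\pp(W^*>w)$, and
\[
t=1+x^2,\qquad \ell=|\ln\tau|,\qquad q=t+\ell,\qquad D=1+\rho\sqrt t,\qquad s=\sqrt t/D .
\]
Near the level $y$, the gradient of $F$ will have size $D$, and $\Psi$ will vary on the scale $1/s$.

We have $ce^{-t}\le P\le Me^{-t/2}$. Also $\rho\le\sqrt2$ by \eqref{lam} below, so $1/3\le s\le\sqrt t$. Treating $\rho\sqrt t\le1$ and $\rho\sqrt t>1$ separately, one finds
\begin{equation}\label{Dl}
t^{3/2}\tau\le\Delta\asymp s^3\tau(1+t^{3/2}\rho^2).
\end{equation}
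By \eqref{range},
\begin{equation}\label{dich}
q\le M\tau^{-2/3}\qquad\text{or}\qquad q\le M/\omega.
\end{equation}
An event is called \emph{rare} if its probability is at most $Me^{-30q}$. Note that $e^{-q}\le M\tau P$.

We begin with polynomials
\begin{equation}\label{T}
T=\mu+\sum_j\Big(\gamma_j\zeta_j+\frac{\lambda_j}2(\zeta_j^2-1)\Big)
\end{equation}
in independent standard normal variables $\zeta_j$. Gaussian integration gives
\begin{equation}\label{cf}
|\ee e^{\ii\vartheta T}|=\prod_j(1+\vartheta^2\lambda_j^2)^{-1/4}\exp\Big\{-\frac{\vartheta^2\gamma_j^2}{2(1+\vartheta^2\lambda_j^2)}\Big\}.
\end{equation}
If $|a|\max_j|\lambda_j|<1$, then under the measure tilted by $e^{aT}$ the variable $T$ again has the form \eqref{T}, with coefficients
\begin{equation}\label{tilt}
\gamma_j(1-a\lambda_j)^{-3/2}\qquad\text{and}\qquad\lambda_j(1-a\lambda_j)^{-1}.
\end{equation}
The variable $W^*$ has the form \eqref{T} with $\mu=0$, and its $\lambda_j$ are the eigenvalues of $b^\circ\otimes\Sigma$. For $W^*$,
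\begin{equation}\label{lam}
\sum_j\gamma_j^2\le\tau^2,\qquad1\le\sum_j\lambda_j^2\le2,\qquad\max_j|\lambda_j|=\rho,\qquad\max_j\lambda_j=\rho^+.
\end{equation}

\begin{lem}\label{l1}
For $w\ge0$ we have $\Psi(w)\le\exp(-\min\{w^2/4,w/(10\rho)\})$. There are constants $M_0\ge1$ and $\alpha_1>0$ such that
\begin{equation}\label{reg}
\Big|\ln\frac{\Psi(y+r)}P\Big|\le M_0\big(s|r|+\sqrt{s|r|}\big),\qquad-\infty<r\le t/s,
\end{equation}
and such that $y\ge4\alpha_1t/s$ whenever $t\ge\ell$.
\end{lem}

\begin{proof}
Let $\mathcal C(a)=\ln\ee e^{aW^*}$. By \eqref{tilt}, $1/2\le\mathcal C''(a)\le2$ for $|a|\le1/(5\rho)$. Chernoff's inequality gives the first claim, and hence $y\le M\sqrt tD$.

Suppose first that $\rho\sqrt t\le\alpha_0$, where $\alpha_0$ is a small absolute constant. Then $s\asymp\sqrt t$. For $0\le w\le\max\{0,y+t/s\}\le M\sqrt t$, there is $a\in[0,2w]$ with $\mathcal C'(a)=w$. By \eqref{cf}--\eqref{lam} and concavity of the logarithm, the tilted characteristic function is bounded in modulus by
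\[
(1+4\rho^2\vartheta^2)^{-1/(32\rho^2)}\le(1+\vartheta^2/8)^{-1}.
\]
As $\rho\to0$, the tilted cumulants of each order at least three tend to zero uniformly. By Fourier inversion and dominated convergence, the standardized tilted density tends uniformly to the normal density. So, for small $\alpha_0$, the tilted density $\pi_a$ is at most $M$ everywhere and at least $c$ on $[w,w+1]$. Therefore
\[
-\frac{\Psi'(w)}{\Psi(w)}=\frac{\pi_a(w)}{\int_0^\infty e^{-az}\pi_a(w+z)\,dz}\le M(1+a)\le Ms .
\]
For $w<0$ the same bound follows from $\pi_0\le M$ and $\Psi(0)\ge c$. This proves \eqref{reg} in the first case.

If $\rho\sqrt t>\alpha_0$, then \eqref{spec} gives $1/\rho^+\le\kappa/\rho\le Ms$. For real $z_0$, the density of $|\zeta_1+z_0|$ is proportional to $e^{-r^2/2}\cosh(z_0r)$. Its hazard rate is thus at most that of $|\zeta_1|$, which is at most $1+r$. Consequently
\begin{equation}\label{chi}
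\pp\big((\zeta_1+z_0)^2>w+h\big)\ge e^{-h/2-\sqrt h}\,\pp\big((\zeta_1+z_0)^2>w\big),\qquad w\in\rr,\ h\ge0.
\end{equation}
This inequality is preserved when an independent variable is added. As $W^*$ is the sum of $\rho^+(\zeta_1+z_0)^2/2$ and an independent variable, \eqref{reg} follows.

Finally let $t\ge\ell$, so that $t$ is large. Since $\Psi(-2)\ge3/4$, we have $y>-2$, and \eqref{reg} with $r=-y-2$ gives $s(y+2)\ge ct$. The last claim follows because $t/s\ge\sqrt t$.
\end{proof}

Fix a smooth probability density $\psi$ supported in $[-1,1]$. The next lemma shows that a Gaussian component of size $v$ smooths a test function at the scale $v$, with a bound that remains localized.

\begin{lem}\label{l2}
Let $0<v_0\le v$, $\eta'\in(0,1)$ and $f'(w)=v_0^{-1}\psi(w/v_0)$. Let $T$ be as in \eqref{T}, with
\[
\sum_j\gamma_j^2\ge\eta'v^2,\qquad\Var T\le v^2/\eta',\qquad\max_j|\lambda_j|\le v/\sqrt h .
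\]
There is $M$, depending only on $\eta'$ and $\psi$, such that if $h\ge M\ln(ev/v_0)$, then
\[
|\ee f^{(r)}(T)R|\le Mv^{-r}\,\ee\big[|R|e^{-|T|/v}\big]
\]
for $1\le r\le4$ and every product $R=R_1\cdots R_r$ of affine functions of $(\zeta_j)$.
\end{lem}

\begin{proof}
By scaling, take $v=1$. We may assume $h\ge4$. Let $z=a+\ii\vartheta$, where $a=\pm1$ and $a\mu=-|\mu|$. Then
\[
f^{(r)}(w)=\frac1{2\pi}\int_\rr z^{r-1}\hat\psi(v_0z)e^{zw}\,d\vartheta,\qquad\hat\psi(z)=\int e^{-zw}\psi(w)\,dw,
\]
and $|\hat\psi(v_0z)|\le M(1+v_0|\vartheta|)^{-9}$. By \eqref{cf} and \eqref{tilt},
\[
|\ee e^{zT}|\le Me^{-|\mu|}e^{-c\min\{\vartheta^2,h\}}.
\]
The ratio $\ee[Re^{zT}]/\ee e^{zT}$ is given by Wick's formula with means $z\gamma_j/(1-z\lambda_j)$ and variances $1/(1-z\lambda_j)$. As $|1-z\lambda_j|\ge1/2$, its modulus is at most $M(1+|\vartheta|)^4\prod_l\|R_l\|_2$. Integrating in $\vartheta$, we obtain
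\[
|\ee f^{(r)}(T)R|\le M(1+v_0^{-8}e^{-ch})e^{-|\mu|}\prod_l\|R_l\|_2\le Me^{-|\mu|}\prod_l\|R_l\|_2 .
\]
For suitable constants, each of the events $\{|T-\mu|\le M\}$ and $\{|R_l|\ge c\|R_l\|_2\}$ has probability at least $9/10$. Their intersection has probability at least $1/2$, and the lemma follows.
\end{proof}

We now define the interpolation. For $u\in[0,1]$ let
\begin{equation}\label{path}
Z_i=U_i+\sqrt u\,Y_i,\qquad U_i=(1-u)X_i+3\xi_iX_i',
\end{equation}
where $X_i'$ is a copy of $X_i$, $\xi_i$ is Bernoulli with mean $u(1-u)/9$, and all variables are independent. Then $Z=X$ at $u=0$, $Z=Y$ at $u=1$, and $|U_i|\le6$. The vector $Z_i$ is centered with covariance $\Sigma$. Its third moment tensor is that of $X_i$ multiplied by $(1-u)^3+3u(1-u)=1-u^3$. All bounds below are uniform in $u$.

Let $\chi,\chi_1,\chi_2,\chi_3$ be further independent copies of $X_1$. For $w\in\rr^K$ put $[w]_r=(\ee|\ip w\chi|^r)^{1/r}$. Note that $|\chi|\le\sqrt2$ and $[w]_2\le\sqrt\theta|w|$. The function $F$ is affine in $z_i$, with gradient
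\[
g_i(z)=\sum_{j\ne i}b_{ij}z_j-b_{ii}p.
\]
Set $N_r(z)=(\sum_i[g_i(z)]_r^r)^{1/r}$, and let $N_r^\circ$ be the seminorm obtained by omitting the terms $b_{ii}p$. When no argument is shown, the argument is $Z$.

We need the following known inequalities. Let $S=\sum_jS_j$ be a sum of independent centered variables. In the real case, for $h\ge2$,
\begin{equation}\label{ros}
\ee|S|^h\le(Mh)^h\Big((\ee S^2)^{h/2}+\sum_j\ee|S_j|^h\Big),\qquad\ee|S|^h\le(Mh)^{h/2}\,\ee\Big(\sum_jS_j^2\Big)^{h/2};
\end{equation}
see \cite{JSZ} and \cite[(2.16)]{GLZ}. Next let the $S_j$ take values in a finite-dimensional seminormed space, with $\|S_j\|\le b$. Let $\varsigma^2$ be the supremum of $\ee\,l(S)^2$ over linear functionals with $|l|\le\|\cdot\|$. Talagrand's inequality, in the form of \cite[Theorem 4]{Ma}, gives
\begin{equation}\label{tal}
\pp\big(\|S\|>M(\ee\|S\|+\varsigma\sqrt h+bh)\big)\le e^{-h},\qquad h\ge1.
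\end{equation}
For Gaussian $S$ this holds without the term $bh$. Finally, a convex $1$-Lipschitz function of independent vectors, each of length at most $6$, exceeds its mean by $M\sqrt h$ with probability at most $Me^{-h}$ \cite{Ta}.

\begin{lem}\label{l3}
{\rm(a)} For $h\ge2$,
\[
\sum_i\ee[g_i]_h^h\le M^h\min\{h\tau,\sqrt h\,\omega\}^{h-2}.
\]
This remains true if any fixed collection of the terms defining $g_i$ is omitted.

{\rm(b)} For $2\le r\le8$ and $h\ge1$, with probability at least $1-Me^{-h}$,
\[
N_r^r\le M\tau^{r-2}(1+h^{r/2}\rho^2+h^r\tau^2),\qquad N_3^3\le M\tau(1+h^{3/2}\omega^2).
\]
The same holds for $N_r^\circ$. In particular, $\ee N_r^{2r}\le M$.
\end{lem}

\begin{proof}
The constant terms satisfy $\sum_i[b_{ii}p]_h^h\le\tau^h$. Condition on $\chi$ and put $a_i=[\chi]_2^2\sum_{j\ne i}b_{ij}^2$. Then $a_i\le2\tau^2$ and $\sum_i\ee a_i\le2$. The summands $b_{ij}\ip{U_j}\chi$, $j\ne i$, are bounded by $M\tau$. Their variances sum to at most $a_i$, and their squares sum to at most $M\omega^2$. By \eqref{ros}, the $h$-th absolute moment of their sum is at most $M^ha_i\min\{h\tau,\sqrt h\,\omega\}^{h-2}$. The Gaussian part has variance at most $a_i$ and obeys the same bound. Summing over $i$ proves (a).

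For (b), write $|z|^2=\sum_j|z_j|^2$. We have $N_2^\circ(z)^2\le\theta\|b^\circ\|^2|z|^2$ and $|\sum_{j\ne i}b_{ij}\ip{z_j}\chi|\le\sqrt{2/\theta}\,\tau|z|$. Hence
\begin{equation}\label{lip}
N_r^\circ(z)^r\le\theta\|b^\circ\|^2\big(\sqrt{2/\theta}\,\tau\big)^{r-2}|z|^r .
\end{equation}
Apply \eqref{tal} to $U$ and to $Y$ with the seminorm $N_r^\circ$. The $r$-th power of the mean is at most $M\tau^{r-2}$, by the proof of (a). Taking $|z|\le\sqrt\theta$ in \eqref{lip} gives $\varsigma^r\le M\tau^{r-2}\rho^2$. A single coordinate $U_j$ contributes $\sum_{i\ne j}|b_{ij}|^r[U_j]_r^r\le M\tau^r$, so $b\le M\tau$. This proves the first bound. For the second, \eqref{lip} shows that the convex function $N_3^\circ$ has Lipschitz constant at most $M(\tau\omega^2)^{1/3}$. Now use convex concentration for $U$ and Gaussian concentration for $Y$.
\end{proof}

Put
\[
\Lambda_i=\max\Big\{[g_i]_2,\ |\ip{g_i}{U_i}|,\ \max_{l\le3}|\ip{g_i}{\chi_l}|\Big\},\qquad L=M_*\min\{q\tau,\sqrt q\,\omega\}.
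\]
By \eqref{dich}, $\tau\le L\le M/\sqrt t$. Also $\ee(\Lambda_i^h\mid g_i)\le M^h[g_i]_h^h$. If the constant $M_*$ is large enough, Lemma \ref{l3}(a) with $h=40q$ and Markov's inequality give
\begin{equation}\label{trunc}
\sum_i\ee\big[\Lambda_i^r\one\{\Lambda_i>L\}\big]\le ML^{r-2}e^{-40q}\le Me^{-30q},\qquad0\le r\le4.
\end{equation}

Let $F_i=F(Z)-\ip{g_i}{U_i}$. The pair $(F_i,g_i)$ is independent of $U_i$. From now on, $S_0,\dots,S_r$ denote linear combinations of $\chi_1,\chi_2,\chi_3$ with nonrandom coefficients in $[-3,3]$, and
\[
\widetilde F_i=F_i+\ip{g_i}{S_0},\qquad R_i=\prod_{l=1}^r\ip{g_i}{S_l}.
\]

\begin{lem}\label{l4}
Let $f$ be smooth with bounded derivatives, and $\phi(u)=\ee f(F(Z))$. Let $I_r$ be the supremum of $|\sum_i\ee f^{(r)}(\widetilde F_i)R_i|$ over all choices of $S_0,\dots,S_r$. Then, for $0<u<1$,
\[
|\phi'(u)|\le MI_3\qquad\text{and}\qquad|\phi'(u)|\le M(u^2I_3+I_4).
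\]
\end{lem}

\begin{proof}
Let $\varphi_i(z)=f(F_i+\ip{g_i}z)$. Differentiating the law of one coordinate at a time, with the heat equation for its Gaussian part, gives $\phi'(u)=\sum_i\ee\mathcal A\varphi_i$. Here
\begin{align*}
\mathcal A\varphi={}&\ee\Big[-\partial_{\chi_1}\varphi(\widetilde U)+\tfrac12\partial_{\chi_3}^2\varphi(\widetilde U)\Big]\\
&+\frac{1-2u}9\,\ee\Big[\varphi\big((1-u)\chi_1+3\chi_2\big)-\varphi\big((1-u)\chi_1\big)\Big],
\end{align*}
where $\widetilde U=(1-u)\chi_1+3\xi\chi_2$ and $\xi$ is an independent copy of $\xi_1$. By the moment computation after \eqref{path}, $\mathcal A$ vanishes on polynomials of degree at most two, and $\mathcal A\varphi=-3u^2\ee\varphi(\chi)$ for homogeneous cubic $\varphi$. Subtract from $\varphi_i$ its Taylor polynomial at $0$ of degree two, respectively three. Writing the remainders in integral form and conditioning on $\xi$ gives the two bounds.
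\end{proof}

\begin{lem}\label{l5}
Let $0<v\le\infty$ and $\beta L\le M$. Suppose that $G:\rr\to(0,1]$ satisfies $G(a+w)\le G(a)(1+|w|/v)^2e^{\beta|w|}$ for all $a,w$. Then, for $r=3,4$,
\[
\sum_i\ee\big[|R_i|G(\widetilde F_i)\big]\le M\ee\big[G(F(Z))\big(N_r^r+v^{-4}N_{r+4}^{r+4}\big)\big]+Me^{-30q}.
\]
\end{lem}

\begin{proof}
By \eqref{trunc}, we may restrict the $i$-th term to $\{\Lambda_i\le L\}$. Averaging over the $\chi_l$ bounds it by
\[
M\ee\Big[G(F_i)\big([g_i]_r^r+v^{-2}[g_i]_{r+2}^{r+2}\big)\one\{[g_i]_2\le L\}\Big].
\]
Given $(F_i,g_i)$, we have $|\ip{g_i}{U_i}|\le2[g_i]_2$ with probability at least $3/4$. So, on $\{[g_i]_2\le L\}$,
\[
G(F_i)\le M(1+[g_i]_2/v)^2\,\ee\big(G(F(Z))\mid F_i,g_i\big).
\]
It remains to use $[g]_2^2[g]_j^j\le[g]_{j+2}^{j+2}$ and $v^{-2}[g]_{r+2}^{r+2}\le[g]_r^r+v^{-4}[g]_{r+4}^{r+4}$.
\end{proof}

Let $f_w(a)=(1+e^{-\beta(a-w)})^{-1}$ and $\Delta'=s^3\tau(1+q^{3/2}\rho^2)$. If \eqref{R} holds, then $\Delta'\asymp\Delta$ by \eqref{Dl}. Otherwise $\Delta'\le M\tau\ell^3$. With a standard logistic variable $\mathcal L$, we have
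\begin{equation}\label{logi}
\ee f_w(W^*)=\ee\Psi(w+\mathcal L/\beta).
\end{equation}

\begin{lem}\label{l6}
If $\beta L\le M$, then for all real $w$,
\begin{equation}\label{comp}
\left|\ln\frac{\ee f_w(F(Z))+e^{-10q}}{\ee f_w(W^*)+e^{-10q}}\right|\le M(\beta/s)^3\Delta'.
\end{equation}
In particular, for $\beta=4M_0s$,
\begin{equation}\label{apriori}
\pp(F(Z)>w)\le2\ee f_w(F(Z))\le Me^{M\Delta'}Pe^{2M_0s(y-w)_+}.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{l3}(b) and \eqref{dich}, $N_3^3\le M\tau(1+q^{3/2}\rho^2)$ outside a rare event. We have $|f_w'''|\le\beta^3f_w$. Apply Lemma \ref{l4}, then Lemma \ref{l5} with $G=f_w$ and $v=\infty$, and use the Cauchy--Schwarz inequality on the rare event. This gives
\[
|\phi'(u)|\le M\beta^3\big(\tau(1+q^{3/2}\rho^2)\phi(u)+e^{-15q}\big)\le M(\beta/s)^3\Delta'\big(\phi(u)+e^{-10q}\big).
\]
Integration proves \eqref{comp}. By \eqref{reg}, $\Psi(a)\le MPe^{2M_0s(y-a)_+}$ for all $a$. Now \eqref{apriori} follows from \eqref{logi} and $\ee e^{|\mathcal L|/2}<\infty$.
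\end{proof}

In the last two lemmas we assume \eqref{R} and $\Delta\le1$, so that $t^3\tau^2\le1$. Put
\[
\Gamma_r=\tau^{r-2}(1+t^{r/2}\rho^2+t^r\tau^2).
\]
Under \eqref{R}, either $q\le2t$, or $q^4\rho^2+q^8\tau^2\le M$. So Lemma \ref{l3}(b) shows that, with probability at least $1-Me^{-40q}$,
\begin{equation}\label{Gam}
N_r^r+(N_r^\circ)^r\le M\Gamma_r,\qquad r=2,\dots,8.
\end{equation}
We also have
\begin{equation}\label{Gam2}
\Gamma_r\le2(\tau\sqrt t)^{r-2}D^2\quad(r=2,3,4),\qquad s^3\Gamma_3\le M\Delta,\qquad\Gamma_{r+4}\le(t\tau)^4\Gamma_r.
\end{equation}

\begin{lem}\label{l7}
Assume \eqref{R} and $\Delta\le1$. There is a constant $\eta\in(0,1)$ such that the following event is rare:
\[
\mathcal B=\{N_2>D/\eta\}\cup\{N_2<\eta D,\ |F(Z)-y|\le\alpha_1q/s\}.
\]
\end{lem}

\begin{proof}
The first set is covered by \eqref{Gam} and \eqref{Gam2}. For the second, let $M_2\ge2$ be a large constant.

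\emph{Case 1: $q\rho^2\ge M_2$.} Then \eqref{R} forces $t\ge\ell$, so $q\le2t$ and $D^2\ge M_2/2$. By Lemma \ref{l1}, on the second set we have $F(Z)\ge y_0:=2\alpha_1\sqrt tD$. Let $I$ be an independent uniformly random subset of the vertices, and define
\[
g_j^I=\sum_{i\in I}b_{ij}Z_i-b_{jj}p\quad(j\notin I),\qquad F^I=\sum_{j\notin I}\ip{g_j^I}{Z_j},\qquad V^I=\sum_{j\notin I}[g_j^I]_2^2 .
\]
Then
\[
\ee(F^I\mid Z)=\tfrac12F(Z),\qquad\ee(V^I\mid Z)\le N_2^2+\tau^2+\Xi,\qquad\Xi=\sum_{i\ne j}b_{ij}^2[Z_i]_2^2 .
\]
Apply \eqref{tal} to the seminorm $\sqrt\Xi$, whose mean is at most $\sqrt2$ and for which $\varsigma,b\le6\tau$. It gives $\Xi\le M$ outside a rare event.

A polynomial of degree at most two in independent fair signs is at least its mean with probability at least an absolute constant \cite[Theorem 9.24]{OD}. Combine this with Markov's inequality for $V^I$. For each $Z$ in the second set with $\Xi\le M$, the event
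\[
\mathcal E=\{F^I\ge y_0/2,\ V^I\le M(1+\eta^2D^2)\}
\]
then has conditional probability at least $c$. It suffices to show that $\mathcal E$ is rare.

Given $I$ and $(Z_i)_{i\in I}$, the variable $F^I$ is a sum of independent centered terms with total variance $V^I$. Separate its Gaussian part, and truncate the terms $\ip{g_j^I}{U_j}$ from above at $L$. The proof of \eqref{trunc} applies to $g_j^I$ as well. Bernstein's inequality therefore yields
\[
\pp(\mathcal E)\le2\exp\Big\{-\frac{cy_0^2}{1+\eta^2D^2+y_0L}\Big\}+Me^{-30q}.
\]
Here $y_0^2/(1+\eta^2D^2)\ge cq\min\{M_2,\eta^{-2}\}$ and $y_0/L\ge cqD/(t^{3/2}\tau)\ge cq\sqrt{M_2}$. So $\mathcal E$ is rare when $M_2$ is large and $\eta$ is small. Fix such an $M_2$.

\emph{Case 2: $q\rho^2<M_2$.} Now $D\le M$. Let $\beta^2=M'q$ with $M'$ a large constant, and let $\widetilde Y$ be an independent copy of $Y$. Then
\[
\ee e^{-\beta^2N_2^2/2}=\ee\exp\Big\{\ii\beta\sum_i\ip{g_i}{\widetilde Y_i}\Big\}.
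\]
Symmetrization and Taylor's formula give $|\ee e^{\ii\ip w{Z_j}}|\le\exp\{-[w]_2^2/2+M[w]_3^3\}$. Integrating first over $Z$, we get
\[
\ee e^{-\beta^2N_2^2/2}\le\ee\min\Big\{1,\ \exp\big(-\tfrac12\beta^2N_2^\circ(\widetilde Y)^2+M\beta^3N_3^\circ(\widetilde Y)^3\big)\Big\}.
\]
When \eqref{Gam} holds for $\widetilde Y$, the cubic term is at most $M(M')^{3/2}q^2\tau$. This is at most $q$ for small $\alpha$, because $q\tau\le M\tau^{1/3}$. Moreover, $N_2^\circ(\widetilde Y)^2$ is distributed as $\sum_j\lambda_j^2\zeta_j^2$. By \eqref{lam} and concavity of the logarithm,
\[
\prod_j(1+\beta^2\lambda_j^2)^{-1/2}\le(1+M'q\rho^2)^{-1/(2\rho^2)}\le(1+M'M_2)^{-q/(2M_2)}\le e^{-41q}
\]
for large $M'$. Hence $\pp(N_2^2\le1/M')\le e^{q/2}\ee e^{-\beta^2N_2^2/2}\le Me^{-30q}$. Decreasing $\eta$ completes the proof.
\end{proof}

Put $M_1=\max\{2M_0,30/\alpha_1\}$ and
\[
G_v(a)=(1+|a-y|/v)^{-2}e^{-M_1s|a-y|}.
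\]

\begin{lem}\label{l8}
Assume \eqref{R} and $\Delta\le1$. There is a constant $M_3\ge1$ such that, with $v_0=M_3t\tau$,
\[
\ee G_v(F(Z))\le MsvP\qquad\text{whenever }v_0\le v\le1/s.
\]
\end{lem}

\begin{proof}
Write $F=F(Z)$ and
\[
J=\sum_i\ip{g_i}{Z_i}=2F+\sum_ib_{ii}\ip p{Z_i}.
\]
Then $\ee J^2\le4$. We claim that $\pp(J>M\sqrt tD)\le Me^{-2t}$. By Bernstein's inequality, the last sum exceeds $Mt\tau\le M$ with probability at most $Me^{-2t}$. For $F$, use \eqref{comp} with $\beta=4M_0s$ and $w$ a large multiple of $\sqrt tD$. By Lemma \ref{l1}, $\ee f_w(W^*)\le\Psi(w/2)+e^{-\beta w/2}\le2e^{-2t}$, and the claim follows.

Now let $w$ be any real number, and $\psi_w(a)=\min\{(a-w+2v)_+,4v\}$. The claim, \eqref{apriori} and the Cauchy--Schwarz inequality give
\begin{equation}\label{up}
\ee[\psi_w(F)J]\le Mv\big(\sqrt tD\,\pp(F>w-2v)+e^{-t}\big)\le Mv\sqrt tDPe^{2M_0s|w-y|}.
\end{equation}

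For a lower bound, let $H(a)=a^2$ for $|a|\le v$, and $H(a)=2v|a|-v^2$ otherwise. This function is even and convex, $H(2a)\le4H(a)$, and
\[
a^2-|a|^3/v\le H(a)\le2|a|\min\{|a|,v\}.
\]
If $V,V'$ are i.i.d.\ and centered, convexity gives $\ee H(V)\le\ee H(V-V')\le4\ee H(V-a)$ for every real $a$. Let $Z_i'$ be an independent copy of $Z_i$, and $d_i=\ip{g_i}{Z_i-Z_i'}$. By exchangeability and monotonicity of $\psi_w$,
\begin{align*}
\ee[\psi_w(F)J]&=\frac12\sum_i\ee\big[(\psi_w(F)-\psi_w(F-d_i))d_i\big]
\ge\frac14\sum_i\ee\big[\one\{|F-w|\le v\}H(d_i)\big]\\
&\ge\frac1{16}\ee\Big[\one\{|F-w|\le v\}\sum_iH(\ip{g_i}{Z_i'})\Big]\\
&\ge\frac1{16}\ee\big[\one\{|F-w|\le v\}(N_2^2-MN_3^3/v)_+\big].
\end{align*}
Let $\mathcal G$ be the event that \eqref{Gam} holds, $\mathcal B$ fails and $|F-y|\le\alpha_1q/s$. If $M_3$ is large, then $N_2^2-MN_3^3/v\ge\eta^2D^2/2$ on $\mathcal G$, by \eqref{Gam2}. Comparing with \eqref{up}, we obtain
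\[
\pp(\{|F-w|\le v\}\cap\mathcal G)\le MsvPe^{2M_0s|w-y|}.
\]
Summing over $w=y+2jv$, $j\in\mathbb Z$, gives $\ee[G_v(F)\one_{\mathcal G}]\le MsvP$. Outside $\mathcal G$, either a rare event occurs or $G_v(F)\le e^{-30q}$. Since $e^{-30q}\le M\tau P\le MsvP$, the proof is complete.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
For $r\ge0$, the logistic functions satisfy
\begin{equation}\label{sand}
f_{y+r}-2e^{-\beta r}f_y\le\one_{(y,\infty)}\le(1+e^{-\beta r})f_{y-r}.
\end{equation}
We distinguish three cases. The small constants $\alpha_2$ and $\alpha_3$ are fixed, in this order, in the first one.

\emph{Case 1: \eqref{R} holds and $\Delta\le\alpha_3$.} Since $sv_0\le M_3\Delta$, we can choose $\alpha_3\le1$ so that $v_0\le\alpha_2/s$. Let $f$ be the distribution function with density $v_0^{-1}\psi((\cdot-y)/v_0)$. Lemma \ref{l8} at $u=0$ and $u=1$ gives
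\begin{equation}\label{desm}
|\pp(W>y)-P|\le|\phi(0)-\phi(1)|+Msv_0P\le|\phi(0)-\phi(1)|+M\Delta P.
\end{equation}
For $0<u<1$ put
\[
v=v(u)=\min\big\{\max\{v_0,\sqrt uD\},\ \alpha_2/s\big\}.
\]
We first show that, for $r=3,4$,
\begin{equation}\label{key}
\Big|\sum_i\ee f^{(r)}(\widetilde F_i)R_i\Big|\le Mv^{-r}\sum_i\ee\big[|R_i|e^{-|\widetilde F_i-y|/v}\big]+M\tau^{-4}e^{-15q}.
\end{equation}
If $v=v_0$, this follows from $|f^{(r)}|\le Mv_0^{-r}\one_{[y-v_0,y+v_0]}$. Otherwise $a:=v^2/D^2\le\min\{u,\alpha_2^2\}$, and we can write
\[
\sqrt u\,Y=\sqrt{u-a}\,Y'+\sqrt a\,Y''
\]
with independent copies $Y',Y''$ of $Y$. Let $V^i$ be the vector $U+\sqrt{u-a}\,Y'$ with $U_i$ replaced by $S_0$. Then $\widetilde F_i=F(V^i+\sqrt a\,Y'')$.

Condition on everything except $Y''$. Now $T=\widetilde F_i-y$ has the form \eqref{T}, with
\[
\sum_j\gamma_j^2=aN_2(V^i)^2,\qquad\Var T\le aN_2(V^i)^2+a^2,\qquad\max_j|\lambda_j|=a\rho,
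\]
and $R_i$ is a product of $r$ affine functions. By \eqref{R},
\[
h:=\frac{v^2}{a^2\rho^2}=\frac{D^2}{a\rho^2}\ge\frac{\rho^{-2}+t}{\alpha_2^2}\ge\frac\ell{\alpha_2^2}.
\]
For small $\alpha_2$ we also have $\ln(ev/v_0)\le\ell$. So Lemma \ref{l2} applies on the event $\mathcal G_i=\{\eta D/2\le N_2(V^i)\le2D/\eta\}$, and yields the first term in \eqref{key}.

It remains to consider $\mathcal G_i^c\cap\{|\widetilde F_i-y|\le v_0\}$. If $\Lambda_i\le L$ on this event, then
\[
|F(Z)-y|\le v_0+10L\le Mq\tau\le\alpha_1q/s,
\]
because $s\tau\le\tau^{2/3}$. In addition,
\[
|N_2(V^i)-N_2(Z)|\le M\tau+\alpha_2N_2^\circ(Y'').
\]
By \eqref{Gam}, for small $\alpha_2$ this is at most $\eta D/2$ outside a rare event determined by $Y''$. When it is, $\mathcal B$ occurs. Thus the event under consideration lies in $\{\Lambda_i>L\}\cup\mathcal B'$, where $\mathcal B'$ is a rare event depending neither on $i$ nor on the $\chi_l$. By \eqref{trunc} and Lemma \ref{l3}(b), its total contribution is at most
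\[
Mv_0^{-r}\big(e^{-30q}+\ee[N_r^r\one_{\mathcal B'}]\big)\le M\tau^{-4}e^{-15q}.
\]
This proves \eqref{key}.

If $M_1\alpha_2\le1/2$, then $e^{-|w-y|/v}\le MG_v(w)$ for all $w$. Apply Lemma \ref{l5} to $G_v$, then \eqref{Gam}, \eqref{Gam2} and Lemma \ref{l8}. As $v\ge t\tau$, we obtain
\[
I_r\le Mv^{-r}\Gamma_r\,svP+M\tau^{-8}e^{-15q}\le M\big(s\Gamma_rv^{1-r}+\tau\big)P.
\]
The definition of $v$ and the inequality $1/D\le s$ give
\[
\int_0^1u^2v^{-2}\,du\le Ms^2,\qquad\int_0^1v^{-3}\,du\le\frac3{v_0D^2}+Ms^3.
\]
By Lemma \ref{l4} and \eqref{Gam2}, therefore,
\[
\frac{|\phi(0)-\phi(1)|}P\le M\Big(s^3\Gamma_3+\frac{s\Gamma_4}{v_0D^2}+s^4\Gamma_4+\tau\Big)\le M(\Delta+s\tau+t^3\tau^2)\le M\Delta.
\]
With \eqref{desm}, this gives $|\pp(W>y)/P-1|\le M\Delta$. For small $\alpha_3$ the logarithm obeys a bound of the same form.

\emph{Case 2: \eqref{R} holds and $\Delta>\alpha_3$.} The bound $\pp(W>y)\le e^{M\Delta}P$ follows from \eqref{apriori}. For the lower bound take $\beta=4M_0s$ and $0\le r\le t/s$. By \eqref{reg},
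\[
\ee f_{y+r}(W^*)\ge\tfrac12\Psi(y+r)\ge cPe^{-2M_0sr}.
\]
Hence \eqref{sand} and Lemma \ref{l6} yield
\[
\pp(W>y)\ge Pe^{-2M_0sr}\big(ce^{-M\Delta}-Me^{M\Delta-2M_0sr}\big)-e^{-10q}.
\]
Take $sr=M'\Delta$, with the constant $M'$ so large that the bracket is at least $ce^{-M\Delta}/2$. By \eqref{range}, $\Delta\le4t^2\tau\le8\alpha t$. So, for small $\alpha$, we do have $r\le t/s$, and the first term above is at least $ce^{-2t}\ge2e^{-10q}$. Thus $\pp(W>y)\ge e^{-M\Delta}P$.

\emph{Case 3: \eqref{R} fails.} Let $\Theta=\tau^{-2/7}$, $\beta=\Theta s$ and $r=\beta^{-1}\ln\Theta$. Since $q\le2\ell$, we have $\beta L\le M$. By \eqref{reg} and \eqref{logi},
\[
\ee f_w(W^*)=P\Big(1+O\big(\sqrt{\Theta^{-1}\ln\Theta}\big)\Big),\qquad|w-y|\le r.
\]
For the lower bound here, restrict to $\{\mathcal L\le\ln\Theta\}$, an event of probability at least $1-\Theta^{-1}$. Now \eqref{comp} and \eqref{sand} give
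\[
\Big|\frac{\pp(W>y)}P-1\Big|\le M\Big(\Theta^3\tau\ell^3+\sqrt{\Theta^{-1}\ln\Theta}\Big)\le M\tau^{1/7}\ell^3\le M\tau^{1/8}.
\]
This proves \eqref{main} in all cases.

We have used only the representation \eqref{F}, the symmetry of $(b_{ij})$ and $\Var W=1$. Replacing $(b_{ij})$ by $(-b_{ij})$ gives the result for the lower tail.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c1}]
Conditions \eqref{range} and \eqref{spec} hold for large $n$. By \eqref{Delta}, $\Delta_n(x)\to0$ when $x=o(\tau_n^{-1/4})$. Under either additional assumption, the minimum in \eqref{Delta} is bounded for $x\le\tau_n^{-1/3}$, so $\Delta_n(x)=O((1+x)^3\tau_n)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c2}]
Since $\nu\le1$, Remark \ref{r1} applies, and $\rho_n+\tau_n+\omega_n\le M\varepsilon_n$. For $r\ge3$ the $r$-th cumulant of $W_n^*$ is
\[
\frac{(r-1)!}2\sum_j\lambda_j^r+\frac{r!}2\sum_j\gamma_j^2\lambda_j^{r-2},
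\]
which is at most $r!\rho_n^{r-2}$ in modulus. For a standardized variable with this cumulant bound, \cite[Lemma 2.3]{SS} gives
\begin{equation}\label{SS}
\ln\frac{\pp(W_n^*>x)}{1-\Phi(x)}=\frac{x^3}6\ee(W_n^*)^3+O\big(\rho_n^2x^4+(1+x)\rho_n\big)
\end{equation}
when $x\ge0$ and $(1+x)\rho_n\le c$. The right side is $O((1+x^3)\rho_n)$. In particular, $x=y_n(x')$ for some $x'$ with $-1\le x'\le M(1+x)$.

If $c$ is small, Theorem \ref{t1}, which was proved for $x'\ge-1$, applies at $x'$ through the second alternative in \eqref{spec}. As $\rho_n^2|x'|^3\le M$, we have $\Delta_n(|x'|)\le M(1+x^3)\tau_n$. The term $\tau_n^{1/8}$ is needed only if $\rho_n>|\ln\tau_n|^{-2}$, and then it is at most $M\rho_n$. This proves the displayed bound.

Next, $|\sum_{i\ne j}B_{ij}^2-2m|\le3(k^*)^2$ and $\sum_iB_{ii}^2\le k^*$. So \eqref{var} gives $|\sigma_n^2/\delta_n^2-1|\le\varepsilon_n^2$. Replacing $x$ by $x\delta_n/\sigma_n$ changes $\ln(1-\Phi(x))$ by $O((1+x^2)\varepsilon_n^2)$, which gives the statement for $\delta_n$. The same arguments apply to $-W_n$.
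\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
In this proof constants may depend on $p$. For an integer $l\to\infty$, take the disjoint union of a clique on $d=l^3$ vertices and $N=l^7$ isolated edges. Then $m\sim N$, $k^*=d-1\le\sqrt m$ and $\tau_n\asymp\sqrt{d/N}=l^{-2}$. Inside the clique, $B_{ij}=a:=1-(d-1)^2/(2m)\to1$ for $i\ne j$. Hence $\lambda_{\max}(B^\circ)\ge a(d-1)$, while
\[
\lambda_{\min}(B^\circ)\ge-1-\sum_ik_i^2/(2m)\ge-Ml^2.
\]
So $\rho_n=\rho_n^+$ for large $l$.

Write $X_i=\sqrt\theta\,\zeta_i\mathbf e$ with $\mathbf e=(1,-1)/\sqrt2$. Here the $\zeta_i$ are standardized Bernoulli variables with third moment $\gamma$. Let $\sum'$ run over the clique and $\sum''$ over the other vertices. Put
\[
S'=\sum\nolimits'\zeta_i,\qquad S''=\sum\nolimits''\zeta_i,\qquad V_1=\frac{S'}{\sqrt d},\qquad V_2=\frac1{\sqrt N}\sum_{\{i,j\}\text{ isolated edge}}\zeta_i\zeta_j.
\]
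The variables $V_1$ and $V_2$ are independent. By \eqref{F},
\begin{equation}\label{ex}
\frac{m\sigma_n}{\theta d}W_n+\frac a2=\frac a2V_1^2+\sqrt l\,V_2+R,
\end{equation}
where
\[
R=-\frac a{2d}\sum\nolimits'(\zeta_i^2-1)-\frac{(d-1)S'S''}{2md}-\frac{(S'')^2-\sum''\zeta_i^2}{4md}+\frac{\ip p{\mathbf e}}{\sqrt\theta}\cdot\frac{(d-1)^2S'+S''}{2md}.
\]
The same identity holds for $W_n^*$, with standard normal $\zeta_i$. In both cases Bernstein's inequality shows that, outside an event of probability $Me^{-5l}$,
\[
|S'|+\Big|\sum\nolimits'(\zeta_i^2-1)\Big|\le M\sqrt{ld},\qquad|S''|\le M\sqrt{lN},\qquad\sum\nolimits''\zeta_i^2\le MN.
\]
These bounds imply $|R|\le M/l$.

Let $\Pi(w)=\pp(aV_1^2/2+\sqrt l\,V_2>w)$, and let $\Pi^*(w)$ be the same probability for independent standard normal $V_1^*,V_2^*$. Take $w=2l+O(1/l)$. The function $z^2/2+(2-z)_+$ has its unique minimum $3/2$ at $z=1$. By Laplace's principle, $\ln\Pi^*(w)\sim-3l/2$, and $V_2^*/\sqrt l\to1$ in probability conditionally on the event defining $\Pi^*(w)$.

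We apply Cram\'er's theorem \cite[Chapter VIII]{P} twice. Given $V_1$, the threshold for $V_2$ is at most $3\sqrt l=o(N^{1/6})$. So replacing $V_2$ by $V_2^*$ changes $\Pi(w)$ by a factor $1+o(1)$. The event $|V_2^*|>3\sqrt l$ has probability $o(\Pi^*(w))$. On its complement, condition on $V_2^*$ and put $r^2=2(w-\sqrt l\,V_2^*)_+/a$. Then $r\le Md^{1/6}$, and uniformly in this range,
\[
\frac{\pp(|V_1|>r)}{\pp(|V_1^*|>r)}=\cosh\frac{\gamma r^3}{6\sqrt d}+o(1).
\]
When $w<\sqrt l\,V_2^*$, both conditional probabilities of the event in question equal one, which agrees with the right side at $r=0$. The right side is bounded, and $r^3/\sqrt d\to2^{3/2}$ when $V_2^*/\sqrt l\to1$. Hence
\[
\Pi(w)/\Pi^*(w)\longrightarrow\cosh(\sqrt2\,\gamma/3).
\]

By \eqref{chi}, $\Pi^*(2l\pm M/l)\sim\Pi^*(2l)$. So the remainder $R$ does not affect the asymptotic probability that the left side of \eqref{ex} exceeds $2l$, for $W_n$ or for $W_n^*$. Define $x_n$ by $y_n(x_n)=\theta d(2l-a/2)/(m\sigma_n)$. Then $x_n^2\sim3l$, so $x_n\asymp\tau_n^{-1/4}$, and the stated limit follows.
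\end{proof}

\end{document}
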